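\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Linear Convergence Argument for the Sublinear Rate\\
of Boolean Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boolean Matching Pursuit (\texttt{BMP}) fits a tensor by adding one atom with a
Boolean factor at a time. The main theorem of Chang, Zheng, Yen, Ravikumar and
Yu bounds its error after $k$ iterations by $2\beta\|\cW^*\|_{\A}^2/(\mu^2k)$.
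We prove this bound, with $k+1$ in place of $k$ and against every comparison
tensor, from two chains of inequalities and one sum. The usual proof optimizes a
step size and then solves a quadratic recurrence. We test the algorithm against
a step fixed in advance, as in the analysis of the Frank--Wolfe method. Every
inequality is then linear in the error, and the proof needs no line search,
monotonicity, case distinction or lemma on sequences. We also show that the
smoothness constant $\beta$ has to be measured along atoms for the theorem to
hold.
\end{abstract}

\section{Introduction}

A Boolean factor in a tensor decomposition records where a latent component is
switched on. To fit such factors, Chang et al.\ \cite{chang} introduced
\texttt{BMP}, which alternates between finding an atom with an approximate
MAXCUT-type solver and refitting all the weights. Their main guarantee
\cite[Theorem 1]{chang} is
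\begin{equation}\label{eq:source}
F(\cW^k)-F(\cW^*)\le \frac{2\beta\|\cW^*\|_{\A}^2}{\mu^2k},
\end{equation}
where $F$ is a convex $\beta$-smooth loss, $\cW^*$ solves an atomic-norm
regularized problem, and $\mu$ is the approximation ratio of the solver.

The argument in \cite{chang} projects onto the orthogonal complement of the
active atoms and uses a lemma on atomic-norm regularized minimization over a
subspace. Shorter proofs follow from the literature on greedy algorithms. Those
that we know to reach \eqref{eq:source} choose the best step for a quadratic
model of $F$. This gives a recurrence $e_{k+1}\le e_k-e_k^2/C$ for the error,
which is valid only while $e_k$ is nonnegative and which then has to be solved.

We observe that the nonlinearity comes only from optimizing the step, and that
the optimization gains nothing. The step $2\|\cW^*\|_{\A}/(\mu(k+2))$ depends on
neither the iterates nor the gradients, and it already gives the same constant.
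The algorithm does not need to know this step, since refitting the weights does
at least as well. This note contains:
\begin{itemize}[noitemsep]
\item a proof of \eqref{eq:source} in two displays, using no auxiliary result
(Theorem~\ref{thm:main}, Appendix~A);
\item the resulting trade-off between sparsity and accuracy
(Theorem~\ref{thm:sparse});
\item a check of the hypotheses: the MAXCUT step delivers $\mu=3/5$
(Theorem~\ref{thm:search}), and $\beta$ cannot be read as the Frobenius
smoothness constant when the atoms are unnormalized (Theorem~\ref{thm:example}).
\end{itemize}

\section{Related Work}

\paragraph{Fully corrective greedy methods.}
Bounds of the form \eqref{eq:source} go back to \cite{devore,barron} for least
squares and to \cite{ssz} for smooth convex losses; see also
\cite{temlyakov,gao}. Shalev-Shwartz, Gonen and Shamir \cite[Theorem 1]{geco}
treat low-rank matrices with an approximate search, and their bound already has
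the denominator $k+1$. Yen et al.\ \cite{yen} treat matrices with a Boolean
factor. The closest work to ours is \cite{geco}: the one-step inequality that we
use appears in the proof of its key lemma, just before the step size is
optimized. The shortest complete form of the usual argument that we know is that
of Li and Zhang \cite[(2.6) and Lemma 3.5]{li}. They also obtain a refinement in
terms of the distance of each atom from the preceding span, which we do not
pursue. Section~\ref{sec:conv} compares the two proofs.

\paragraph{Prescribed step sizes.}
The schedule $2/(k+2)$ is standard for the Frank--Wolfe method \cite{jaggi}, and
a similar one is used for the relaxed greedy algorithm in \cite{barron}.
Weighting the error by $k(k+1)$ is also a known device; see Bansal and Gupta
\cite{bansal}. Locatello et al.\ \cite{loc17} carried the Frank--Wolfe analysis
over to matching pursuit, but their bound involves the atomic norms of all the
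iterates. The later bound of \cite{loc18} involves the radius of a level set.
Our contribution is to insert the prescribed step into the inequality of
\cite{geco}, so that only the norm of the comparison tensor appears. We claim no
novelty for the bound or for these ingredients separately.

\paragraph{Preliminary.}
Tensors lie in $\R^{d_1\times d_2\times d_3}$, with the entrywise inner product
and the Frobenius norm $\|\cdot\|_F$. The map $\mathrm{unfold}_n$ arranges a
tensor as a matrix whose $d_n$ rows are indexed by mode $n$, and
$\mathrm{refold}_n$ is its inverse. The order of the tensors plays no role in
Theorem~\ref{thm:main}.

\section{Tensor Decomposition with Boolean Factors}

Two atomic sets occur in \cite{chang}. The model uses the set $\A_\otimes$ of
rank-one tensors having one factor in $\{0,1\}^{d_n}$ and two factors of unit
Euclidean length. The search routine ranges over the larger set
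\[
\A_{\mathrm{mat}}=\{\mathrm{refold}_n(zv^\top):\ n\in\{1,2,3\},\
z\in\{0,1\}^{d_n},\ \|v\|_2=1\}.
\]
To cover both, we let $\A$ be any compact set that spans the tensor space and
satisfies $\A=-\A$. Its atomic norm is
\[
\|\cV\|_{\A}=\inf\Big\{\|c\|_1:\ \cV=\sum_i c_i\cN_i,\ \cN_i\in\A\Big\},
\]
where the sums are finite. The loss $F$ is convex and differentiable, the main
example being $F(\cW)=\frac12\|\cX-\cW\|_F^2$ for an observed tensor $\cX$. We
write $\cW^*$ for a minimizer of $F(\cW)+\|\cW\|_{\A}$.

\section{Boolean Matching Pursuit}\label{sec:alg}

\texttt{BMP} starts from $\cW^0=0$. At iteration $k\ge0$ it computes
$\cG_k=\nabla F(\cW^k)$, searches for an atom $\cM_k$, and refits:
\begin{equation}\label{eq:refit}
\cW^{k+1}\in\argmin\{F(\cW):\ \cW\in\mathrm{span}(\cM_0,\dots,\cM_k)\}.
\end{equation}
The algorithm presupposes that these minima are attained, as they are for least
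squares.

The search works one mode at a time. With $G_n=\mathrm{unfold}_n(\cG_k)$, it
rounds a semidefinite program (SDP) to obtain an approximate maximizer $z_n$ of
\begin{equation}\label{eq:bqp}
q_n=\max_{z\in\{0,1\}^{d_n}}\|G_n^\top z\|_2^2 .
\end{equation}
It then sets $v_n=-G_n^\top z_n/\|G_n^\top z_n\|_2$, or any unit vector if the
denominator vanishes. The signs here are chosen to give a descent direction.
Among the three candidates $\mathrm{refold}_n(z_nv_n^\top)$, the atom $\cM_k$ is
one with the least inner product with $\cG_k$.

\section{Theoretical Analysis}

\subsection{Convergence Analysis}\label{sec:conv}

The constants $\mu\in(0,1]$ and $\beta\ge0$ enter through two conditions. The
first is the greedy guarantee stated in \cite{chang}.

\begin{condition}[Approximate search]\label{c:search}
For every $k$, $\ \langle\cG_k,\cM_k\rangle\le
\mu\min_{\cM\in\A}\langle\cG_k,\cM\rangle$.
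\end{condition}

\begin{condition}[Smoothness]\label{c:smooth}
For every $k$ and every $s\ge0$,
\[
F(\cW^k+s\cM_k)\le F(\cW^k)+s\langle\cG_k,\cM_k\rangle+\tfrac{\beta}{2}s^2 .
\]
\end{condition}

\begin{theorem}[Convergence]\label{thm:main}
Under Conditions~\ref{c:search} and~\ref{c:smooth}, every tensor $\cV$ and every
$k\ge1$ satisfy
\[
F(\cW^k)-F(\cV)\le\frac{2\beta\|\cV\|_{\A}^2}{\mu^2(k+1)} .
\]
In particular, $\cV=\cW^*$ gives \eqref{eq:source}.
\end{theorem}

\noindent\textbf{Remark}: Write $e_k=F(\cW^k)-F(\cV)$. Like the proofs in
\cite{geco,gao,li}, ours begins by bounding $e_k$ by the slope of $F$ along
$\cM_k$. From there, the proof in \cite{li}, specialized to \eqref{eq:source},
\begin{enumerate}[noitemsep,label=(\roman*)]
\item sets aside the cases of zero slope and of nonpositive final error;
\item uses monotonicity to make all earlier errors, and $\|\cV\|_{\A}$, positive;
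\item minimizes a quadratic model over the step size;
\item squares the slope bound to obtain a quadratic recurrence;
\item divides by $e_ke_{k+1}$ and uses monotonicity again to pass to reciprocals;
\end{enumerate}
and then sums over $k$. We replace (i)--(v) by one substitution into
Condition~\ref{c:smooth}, which shows that $k(k+1)e_k$ grows by at most a
constant per iteration. The sign of $e_k$ never matters. This suits
\texttt{BMP}, whose error can be negative because $\cW^*$ is regularized and the
iterates are not.

\medskip
The second convergence theorem of \cite{chang} follows by estimating
$\|\cW^*\|_{\A}$.

\begin{theorem}[Sparsity]\label{thm:sparse}
Assume in addition that $F\ge0$ and $F(0)\le\frac12\|\cX\|_F^2$, as for least
squares. Let $\cW^*=\sum_{i=1}^{\bar K}c_i^*\cN_i$ with $\cN_i\in\A$, and let
$f(c)=F(\sum_ic_i\cN_i)$ be $\gamma$-strongly convex in the Euclidean norm, with
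$\gamma>0$. Then for every $K\ge1$,
\[
F(\cW^K)-F(\cW^*)\le
\frac{2\beta\|\cX\|_F^2}{\gamma\mu^2}\cdot\frac{\bar K}{K+1}.
\]
\end{theorem}

\subsection{Approximation Ratio and Smoothness}

Theorem~\ref{thm:main} holds for any $\mu$. For completeness we also derive the
value $\mu=3/5$ used in \cite{chang}. Part (b) below is a form of the classical
$2/\pi$ bound \cite{rietz,nesterov}, and its proof is a version of the Gaussian
argument of Rietz; see also \cite{alon}.

\begin{theorem}[Greedy Search]\label{thm:search}
(a) If $\|G_n^\top z_n\|_2^2\ge\mu q_n$ in every mode and iteration, then
Condition~\ref{c:search} holds for both $\A_{\mathrm{mat}}$ and $\A_\otimes$,
even with $\sqrt\mu$ in place of $\mu$.
(b) For a given mode and iteration, the best of $r$ independent Gaussian
roundings of an optimal SDP solution satisfies
$\|G_n^\top z_n\|_2^2\ge\frac35q_n$ with probability at least $1-(10/11)^r$.
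\end{theorem}

The statement of \cite[Theorem 1]{chang} does not name the norm in which $F$ is
smooth. Its proof writes the smoothness inequality with the Frobenius norm and
then applies it with the atomic norm. Condition~\ref{c:smooth} covers both:
\begin{itemize}[noitemsep]
\item If $F$ is $\beta$-smooth in the atomic norm and $\cM_k\in\A$, it holds with
the same $\beta$, because $\|\cM_k\|_{\A}\le1$.
\item If $F$ is $\beta_F$-smooth in the Frobenius norm, it holds with
$\beta=\beta_F\sup_k\|\cM_k\|_F^2$. This is $\beta_F$ for normalized atoms, and
at most $\beta_F\max_nd_n$ for the atoms of Section~\ref{sec:alg}.
\end{itemize}
In the last case no proof can avoid a factor of the order of the dimension.

\begin{theorem}[Normalization]\label{thm:example}
Let $\A$ be $\A_\otimes$ or $\A_{\mathrm{mat}}$. For every even $d\ge2$ there is
$\cX\in\R^{d\times2\times2}$ whose least-squares loss, which has $\beta_F=1$,
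satisfies $\|\cW^*\|_{\A}\le2$ and $F(\cW^1)-F(\cW^*)\ge d/4-2$ for every choice
of $\cM_0\in\A_{\mathrm{mat}}$.
\end{theorem}

For $d=100$ this error is at least $23$, whereas \eqref{eq:source} with
$\beta=1$ and $\mu=3/5$ would bound it by $200/9<23$. So \eqref{eq:source} is
false if $\beta$ is read as $\beta_F$ for unnormalized Boolean atoms.

\section{Conclusion}

The convergence theorem for \texttt{BMP} follows, with no loss in the constant,
from comparing each iteration with one prescribed step. The earlier proofs for
greedy methods were already short; what we remove is their nonlinear recurrence,
together with the line search and case analysis that come with it. The exact
recovery and sample complexity statements of \cite{chang} are separate results
and are not addressed here.

\section{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}.}

\subsection{Proof of Theorem \ref{thm:main}}

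\begin{proof}
Put $L=\|\cV\|_{\A}/\mu$ and $e_k=F(\cW^k)-F(\cV)$. For every $k\ge0$,
\begin{equation}\label{eq:slope}
L\langle\cG_k,\cM_k\rangle
\;\le\;\|\cV\|_{\A}\min_{\cM\in\A}\langle\cG_k,\cM\rangle
\;\le\;\langle\cG_k,\cV\rangle
\;=\;\langle\cG_k,\cV-\cW^k\rangle
\;\le\;-e_k .
\end{equation}
The first step is Condition~\ref{c:search}. The second holds because $\A=-\A$,
so that each representation $\cV=\sum_ic_i\cN_i$ gives
$\langle\cG_k,\cV\rangle\ge\|c\|_1\min_{\cM}\langle\cG_k,\cM\rangle$. The third
holds because $t\mapsto F(t\cW^k)$ is minimized at $t=1$, by \eqref{eq:refit} or
by $\cW^0=0$. The fourth is convexity.

The tensor $\cW^k+\frac{2L}{k+2}\cM_k$ is feasible in \eqref{eq:refit}, so
Condition~\ref{c:smooth} and \eqref{eq:slope} give
\[
e_{k+1}\;\le\;F\Big(\cW^k+\frac{2L}{k+2}\cM_k\Big)-F(\cV)
\;\le\;\frac{k}{k+2}\,e_k+\frac{2\beta L^2}{(k+2)^2}.
\]
Hence $(k+1)(k+2)e_{k+1}\le k(k+1)e_k+2\beta L^2$. The quantity $k(k+1)e_k$
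vanishes at $k=0$, so it is at most $2\beta L^2k$ for every $k$. Divide by
$k(k+1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sparse}}

\begin{proof}
We follow \cite{chang}, taking the regularizer into account. The function
$t\mapsto F(t\cW^*)+t\|\cW^*\|_{\A}$ on $t>0$ is minimized at $t=1$, so
$\langle\nabla f(c^*),c^*\rangle=-\|\cW^*\|_{\A}\le0$. Strong convexity gives
\[
\tfrac12\|\cX\|_F^2\ge f(0)\ge
f(c^*)-\langle\nabla f(c^*),c^*\rangle+\tfrac\gamma2\|c^*\|_2^2
\ge\tfrac\gamma2\|c^*\|_2^2 .
\]
Thus $\|\cW^*\|_{\A}^2\le\|c^*\|_1^2\le\bar K\|c^*\|_2^2\le
\bar K\|\cX\|_F^2/\gamma$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:search}}

\begin{proof}
(a) We have $\langle\cG_k,\mathrm{refold}_n(zv^\top)\rangle=z^\top G_nv$, whose
minimum over unit vectors $v$ is $-\|G_n^\top z\|_2$. Therefore
\[
\langle\cG_k,\cM_k\rangle=-\max_n\|G_n^\top z_n\|_2
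\le-\sqrt\mu\,\max_n\sqrt{q_n}
=\sqrt\mu\min_{\cM\in\A_{\mathrm{mat}}}\langle\cG_k,\cM\rangle .
\]
The minimum is nonpositive. So the right side can only increase if $\sqrt\mu$ is
replaced by $\mu$, or if $\A_{\mathrm{mat}}$ is replaced by its subset
$\A_\otimes$.

(b) Assume $q_n>0$, since otherwise there is nothing to prove. Let
$B=\frac12[\,G_n^\top\mathbf 1,\ G_n^\top\,]$, with columns indexed by
$0,\dots,d_n$. The map $z_i=(1+y_0y_i)/2$ sends $\{\pm1\}^{d_n+1}$ onto
$\{0,1\}^{d_n}$, and $G_n^\top z=y_0By$. Hence $q_n=\max_y\|By\|_2^2$. The SDP
relaxation of \eqref{eq:bqp} is
\[
\sigma=\max\{\langle B^\top B,Y\rangle:\ Y\succeq0,\
\mathrm{diag}(Y)=\mathbf 1\},
\]
and $\sigma\ge q_n$ because every $yy^\top$ is feasible.

Write an optimal $Y$ as $PP^\top$, so that the rows of $P$ are unit vectors.
Gaussian rounding takes $y=\mathrm{sign}(Pg)$ for a standard Gaussian vector
$g$. Splitting $g$ into its components along and orthogonal to each row of $P$
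shows that $\E[yg^\top]=\sqrt{2/\pi}\,P$. Also $\E\|BPg\|_2^2=\sigma$. By the
Cauchy--Schwarz inequality,
\[
\sqrt{2/\pi}\;\sigma=\E\langle By,BPg\rangle
\le\big(\E\|By\|_2^2\big)^{1/2}\sigma^{1/2},
\]
so $\E\|By\|_2^2\ge\frac2\pi q_n$. Let $p$ be the probability that
$\|By\|_2^2\ge\frac35q_n$. Since $\|By\|_2^2\le q_n$ always, we get
$\frac2\pi\le p+\frac35(1-p)$, that is,
$p\ge\frac5\pi-\frac32>\frac1{11}$. Independence of the $r$ roundings gives the
claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}

\begin{proof}
Let $a,b\in\{0,1\}^d$ have disjoint supports of size $d/2$, let $u_1,u_2$ be the
standard basis of $\R^2$, and set
\[
\cX=a\otimes u_1\otimes u_1+b\otimes u_2\otimes u_2 .
\]
Optimality of $\cW^*$ gives
$F(\cW^*)+\|\cW^*\|_{\A}\le F(\cX)+\|\cX\|_{\A}\le2$. Both terms on the left are
nonnegative, so each is at most $2$.

The two summands of $\cX$ have orthogonal factors in every mode. Each unfolding
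of $\cX$ therefore has exactly two nonzero singular values, both equal to
$\sqrt{d/2}$. The tensor $\cW^1$ is a multiple of $\cM_0$, so one of its
unfoldings has rank at most one. By the Eckart--Young theorem, the squared
Frobenius distance from a matrix to any matrix of rank at most one is at least
the square of its second singular value. Hence $F(\cW^1)\ge d/4$.
\end{proof}

\end{document}
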